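\documentclass[10pt,letterpaper,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\View}{\mathit{View}}
\newcommand{\OT}[2]{\binom{#1}{1}\textsf{-OT}^{#2}}

\title{A Short Proof of the Winkler--Wullschleger Bounds for
Classical Oblivious Transfer Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winkler and Wullschleger proved three Shannon entropy bounds on the
distributed randomness that a classical protocol needs in order to
implement oblivious transfer with statistical security in the
semi-honest model. Each bound had its own proof. We derive all three
from one inequality, which has a short elementary proof. Two of the
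bounds follow by substitution. The third follows from the same
inequality once the receiver has sent his output back to the sender.
The argument covers any error and any number of instances, choices and
bits per string, and it gives smaller error terms. It also yields
their two Shannon entropy bounds for general finite functions with
one-sided output, under the same hypotheses.
\end{abstract}

\section{Introduction}

In secure two-party computation, Alice and Bob want to evaluate a
function of their private inputs while revealing nothing beyond the
prescribed output. Every such task can be reduced to \emph{oblivious
transfer} (OT)~\cite{Kil88}. In the variant $\OT{n}{k}$, Alice holds
$n\ge2$ strings of $k$ bits and Bob obtains one of his choice. The
choice stays hidden from Alice, and the other strings stay hidden from
Bob.

Noiseless communication alone does not give OT with
information-theoretic security. It becomes possible if a trusted
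source hands suitably correlated values $U$ and $V$ to Alice and Bob.
This note concerns the question of how much correlation is needed.

\subsection{Previous Results}

For perfect security, lower bounds go back to Beaver~\cite{Bea96} and
to Dodis and Micali~\cite{DM99}. Wolf and Wullschleger~\cite{WW08}
expressed such bounds through three entropic monotones. Ahlswede and
Csisz\'ar~\cite{AC13} treated $\OT{2}{k}$ asymptotically, with
vanishing error.

The general statistical case is the main classical result of Winkler
and Wullschleger~\cite[Theorem~4]{WW14}. If a protocol implements $m$
instances of $\OT{n}{k}$ from $P_{UV}$ with error at most $\eps$ in
the semi-honest model, then
\begin{align*}
H(U|V)&\ge m(n-1)k-(4n-1)(\eps mk+h(\eps)),\\
H(V|U)&\ge m\log n-m(4\log n+7)(\eps+h(\eps)),\\
I(U;V|U\wedge V)&\ge mk-7(\eps mk+h(\eps)).
\end{align*}
Here $h$ is the binary entropy and $U\wedge V$ is the common part of
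$U$ and $V$. The three lines come from three separate arguments. The
first shows that $U$ and the transcript nearly determine Alice's
input. The second recovers Bob's choices from $V$ and the transcript,
instance by instance and digit by digit. The third shows that Alice's
input, suitably restricted, is a secret key. We know of no other proof
that gives all three bounds with explicit error terms.

Prabhakaran and Prabhakaran~\cite{PP14} identified the three monotones
as the axis intercepts of their \emph{region of tension}. The work
closest to ours is that of Rao and Prabhakaran~\cite{RP14}. They bound
the capacity for one-out-of-two string OT in terms of
$I(U;Q|V)+I(U;V|Q)$, where $Q$ is generated from $U$, and they observe
that the two extreme choices of $Q$ give the two bounds
of~\cite{AC13}. Their result is asymptotic, and its proof uses the
monotonicity and closedness of the region of tension. Tyagi and
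Watanabe~\cite{TW15} obtained single-shot bounds for $\OT{2}{k}$,
tighter in general, by way of key agreement and hypothesis testing.
For OT with more choices, Shekofteh and Chou~\cite{SC26} recently
derived a mutual information bound and, separately, a conditional
entropy bound on the capacity.

\subsection{Contributions}

In Section~\ref{sec:bounds} we prove one inequality for classical
semi-honest protocols (Theorem~\ref{thm:one}). For $m$ instances of
$\OT{n}{k}$ with error $\eps$, it says that every function $Q$ of $U$
satisfies
\begin{equation}\label{eq:ot}
\frac{H(Q|V)}{n-1}+I(U;V|Q)\ \ge\ mk-4(\eps mk+h(\eps)).
\end{equation}
The choice $Q=U$ removes the second term and gives the first bound
above. The choice $Q=U\wedge V$ removes the first term and gives the
third bound. For the bound on $H(V|U)$, we let Bob send his output to
Alice (Lemma~\ref{lem:reverse}) and use Theorem~\ref{thm:one} with the
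players exchanged. The outcome, Theorem~\ref{thm:main}, is
\cite[Theorem~4]{WW14} with smaller error terms.

Thus one entropy calculation takes the place of three. The secret key
argument and the recovery of Bob's choices are no longer needed, and
neither is the list of Markov chain relations
in~\cite[Section~II-D]{WW14}. The calculation uses correctness and the
privacy of each player in one step each. It rests on two standard
facts, Lemmas~\ref{lem:cont} and~\ref{lem:mono}, which we prove in a
few lines.

Several ingredients are borrowed. The auxiliary variable $Q$ is taken
from~\cite{PP14,RP14}: for $n=2$, the left side of~\eqref{eq:ot} is
the expression of~\cite{RP14} with deterministic $Q$. For $Q=U$, our
calculation has the same outline as the proof
of~\cite[Theorem~1]{WW14}. Lemma~\ref{lem:reverse} combines the
masking in the bit-OT reversal of~\cite{WW06} with the binary digit
inputs in the proof of~\cite[Theorem~3]{WW14}, and it is noted
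in~\cite{WW14} that reversal settles the case of a single $\OT{2}{1}$.
Our contribution is to show that $Q$ can be carried through that one
calculation, and that a reversal with no loss in the error covers all
$m$, $n$ and $k$.

The bounds for general functions in \cite[Theorems~1 and~2]{WW14} are
also special cases of Theorem~\ref{thm:one}
(Corollary~\ref{cor:general}). Finally, we recover the conversion rate
of \cite[Corollary~1]{WW14}, with $4(n-1)k$ in place of $7nk$.

\begin{corollary}\label{cor:rate}
If a classical protocol implements $m$ instances of $\OT{n}{k}$ from
$m'$ instances of $\OT{n'}{k'}$ in the same direction, with error at
most $\eps$ in the semi-honest model, then
\begin{align*}
\frac{m'}{m}\ \ge\ &\max\left(\frac{(n-1)k}{(n'-1)k'},\
\frac{\log n}{\log n'},\ \frac{k}{k'}\right)\\
&-4(n-1)k\,(\eps+h(\eps)).
\end{align*}
\end{corollary}

The min-entropy, malicious-model and quantum results of~\cite{WW14}
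are separate statements, which we do not treat.

\section{Preliminaries}

Random variables are discrete, logarithms are binary, and
$\eps\in[0,1]$ is fixed. We write $A\approx_\eps B$ if the
distributions of $A$ and $B$ have statistical distance at most $\eps$.
Applying the same function to both sides preserves this relation.

\subsection{Information Theory}

We use the chain rule, the non-negativity of conditional mutual
information, and data processing. If $K$ takes $d<\infty$ values with
positive probability, we put
\[
\delta(K):=\eps\log d+h(\eps).
\]
The following continuity bound is a form of \cite[Lemma~1]{WW14}. Its
proof is in the Appendix.

\begin{lemma}\label{lem:cont}
If $(K,T)\approx_\eps(K,T')$, then
\[
H(K|T)\le H(K|T')+\delta(K).
\]
\end{lemma}

\subsection{Primitives and Common Part}

The primitive $P_{UV}$ gives $U$ to Alice and $V$ to Bob. Its
\emph{common part} $U\wedge V$ is the finest random variable that is
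both a function of $U$ and a function of $V$~\cite{GK73}. In
particular, $H(U\wedge V|V)=0$ and $I(U;V|U\wedge V)\le I(U;V)$.

A function $f:\mX\times\mY\to\mZ$ on finite sets stands for the
primitive that takes $x$ from Alice and $y$ from Bob and gives
$f(x,y)$ to Bob. By $m$ instances of $\OT{n}{k}$ we mean the function
\[
f(x,c)=(x^1_{c_1},\dots,x^m_{c_m}),
\]
where $x^j_i\in\{0,1\}^k$ and $c\in\{0,\dots,n-1\}^m$.

\subsection{Protocols and Security in the Semi-Honest Model}

Alice starts with $(x,U,R_A)$ and Bob with $(y,V,R_B)$. The private
coins $R_A$ and $R_B$ are independent of each other and of $(U,V)$.
A random input is always drawn independently of $(U,V,R_A,R_B)$. The
players exchange finitely many messages, speaking in any fixed order.
Each message is a function of its sender's initial data and the
earlier messages. The transcript is $M$, the views are
$\View_A=(x,U,R_A,M)$ and $\View_B=(y,V,R_B,M)$, and Bob's output $Z$
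is a function of $\View_B$. The notion of security is that of
\cite[Definition~2]{WW14}.

\begin{definition}\label{def:sec}
A protocol \emph{implements $f$ from $P_{UV}$ with error at most
$\eps$} in the semi-honest model if there are randomized functions
$S_A$ and $S_B$ such that, for all inputs $x,y$ and $z=f(x,y)$,
\begin{align}
(\View_A,Z)&\approx_\eps(S_A(x),z),\label{eq:simA}\\
(\View_B,Z)&\approx_\eps(S_B(y,z),z).\label{eq:simB}
\end{align}
\end{definition}

The second standard fact comes from the study of key
agreement~\cite{Mau93,AC93}. It says that communication creates no
correlation in the eyes of someone who hears it.

\begin{lemma}\label{lem:mono}
Let Alice's input $X$ be random and Bob's input be fixed. For any
protocol and any function $Q$ of $U$,
\[
I(X;Z|QM)\le I(U;V|Q).
\]
\end{lemma}
\begin{IEEEproof}
Put $A=(X,U,R_A)$ and $B=(V,R_B)$. By independence,
$I(A;B|Q)=I(U;V|Q)$. Let $T$ consist of $Q$ and the messages sent so
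far. If Alice sends the next message $N$, then $N$ is a function of
$(A,T)$, so
\[
I(A;B|T)=I(AN;B|T)\ge I(A;B|TN).
\]
The case where Bob sends it is symmetric. Hence
$I(A;B|QM)\le I(U;V|Q)$. Finally, $X$ is a function of $A$, and $Z$ is
a function of $(B,M)$.
\end{IEEEproof}

\section{Impossibility Results for Secure Function Evaluation}
\label{sec:bounds}

Suppose that Bob uses the input $y_0$, and consider the outputs that
he would have obtained on $r$ other inputs. Telling him $Q$ lowers his
uncertainty about them by at most $H(Q|V)$. After that, each of them
has about $I(U;V|Q)$ bits of uncertainty left at most. The reason is
that $Q$ and $M$ belong to Alice's view, so they look the same in the
execution where Bob does learn that output, and there
Lemma~\ref{lem:mono} applies.

\begin{theorem}\label{thm:one}
Let a protocol implement $f:\mX\times\mY\to\mZ$ from $P_{UV}$ with
error at most $\eps$ in the semi-honest model. Let $X$ have any
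distribution on $\mX$, let $y_0,\dots,y_r\in\mY$ with $r\ge1$, and put
$F_i=f(X,y_i)$ and $F=(F_1,\dots,F_r)$. Then every function $Q$ of $U$
satisfies
\[
H(Q|V)+r\,I(U;V|Q)\ \ge\ H(F|F_0)-\Delta,
\]
where $\Delta=\delta(F)+3\sum_{i=1}^r\delta(F_i)$.
\end{theorem}
\begin{IEEEproof}
Let $M_i$ and $Z_i$ be the transcript and the output on the inputs
$(X,y_i)$. Since \eqref{eq:simA} and \eqref{eq:simB} hold for each
$x$, they remain true for the random input $X$ when a function of $X$
is appended to both sides.

By \eqref{eq:simB}, $(F,VM_0)\approx_\eps(F,T_B)$, where $T_B$ is read
off from $S_B(y_0,F_0)$. As $T_B$ is generated from $F_0$ alone,
$H(F|F_0)\le H(F|T_B)$. Lemma~\ref{lem:cont} and the chain rule give
\begin{align}
H(F|F_0)-\delta(F)&\le H(F|VM_0)\nonumber\\
&\le H(Q|V)+\sum_{i=1}^r H(F_i|QM_0).\label{eq:split}
\end{align}

By \eqref{eq:simA}, both $(F_i,QM_0)$ and $(F_i,QM_i)$ are within
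distance $\eps$ of the same pair $(F_i,T_A)$, where $T_A$ is read off
from $S_A(X)$. The output coordinate of \eqref{eq:simA} also gives
$(F_i,Z_i)\approx_\eps(F_i,F_i)$. Therefore
\begin{align*}
H(F_i|QM_0)&\le H(F_i|QM_i)+2\delta(F_i)\\
&\le I(X;Z_i|QM_i)+H(F_i|Z_i)+2\delta(F_i)\\
&\le I(U;V|Q)+3\delta(F_i).
\end{align*}
The first line is Lemma~\ref{lem:cont}, applied twice. The second
follows from $H(F_i|QM_i)=I(F_i;Z_i|QM_i)+H(F_i|Z_iQM_i)$. The third
uses Lemma~\ref{lem:mono} for the first term and Lemma~\ref{lem:cont}
for the second. Substituting into~\eqref{eq:split} proves the theorem.
\end{IEEEproof}

If each of $F_1,\dots,F_r$ takes at most $2^s$ values, then $F$ takes
at most $2^{rs}$ values, and so
\begin{equation}\label{eq:Delta}
\Delta\le 4r(\eps s+h(\eps)).
\end{equation}

The two parts of the next corollary are Theorems~1 and~2
of~\cite{WW14}, where the constants are $3|\mY|-1$ and $7$. We do not
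need them for OT.

\begin{corollary}\label{cor:general}
Let a protocol implement $f:\mX\times\mY\to\mZ$ from $P_{UV}$ with
error at most $\eps$ in the semi-honest model, and let $X$ be uniform.

(a) If the values $f(x,y)$, $y\in\mY$, determine $x$, then
\begin{align*}
H(U|V)\ge{}&\max_y H(X|f(X,y))-\eps\log|\mX|\\
&-(3|\mY|-2)(\eps\log|\mZ|+h(\eps)).
\end{align*}

(b) If $f(\cdot,y_0)$ is constant and $f(\cdot,y_1)$ is injective for
some $y_0,y_1\in\mY$, then
\[
I(U;V|U\wedge V)\ge\log|\mX|-4(\eps\log|\mX|+h(\eps)).
\]
\end{corollary}
\begin{IEEEproof}
Part (a) is trivial if $|\mY|=1$. Otherwise let $y_0$ attain the
maximum, let $y_1,\dots,y_r$ be the other elements of $\mY$, and take
$Q=U$. Then $H(F|F_0)=H(X|F_0)$, while $F$ takes at most $|\mX|$
values and each $F_i$ at most $|\mZ|$. For (b), take $r=1$ and
$Q=U\wedge V$, and use~\eqref{eq:Delta} with $s=\log|\mX|$.
\end{IEEEproof}

\subsection{Lower Bounds for Protocols Implementing OT}

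To bound $H(V|U)$, we turn OT into a function whose output goes to
Alice. Let $\ell=\lceil\log n\rceil$. For $0\le i<n$ and
$1\le b\le\ell$, let $d_b(i)\in\{0,1\}^k$ be the $b$-th binary digit
of $i$, padded with zeros, and let $d_0(i)=0^k$. For
$c\in\{0,\dots,n-1\}^m$ and $0\le b\le\ell$, define
\[
g(c,b)=(d_b(c_1),\dots,d_b(c_m)).
\]

\begin{lemma}\label{lem:reverse}
If $m$ instances of $\OT{n}{k}$ can be implemented from $P_{UV}$ with
error at most $\eps$ in the semi-honest model, then so can $g$ with
the roles exchanged: Bob holds $V$ and $c$, and Alice holds $U$ and
$b$ and receives the output.
\end{lemma}
\begin{IEEEproof}
Alice draws a uniform mask $W=(W_1,\dots,W_m)\in\{0,1\}^{mk}$ and
forms the OT input $x=x(b,W)$ with $x^j_i=W_j\oplus d_b(i)$. The
players run the OT protocol on $(x,c)$. Bob sends his output $Z$ to
Alice, who outputs $Z\oplus W$.

Put $a=g(c,b)$, so that the correct OT output is $W\oplus a$. Apply
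\eqref{eq:simA} and \eqref{eq:simB} for each value of $W$ and average.
This gives
\begin{align*}
&\big((b,W,\View_A,Z),\,Z\oplus W\big)\\
&\qquad\approx_\eps\big((b,W,S_A(x(b,W)),W\oplus a),\,a\big),\\
&\big((\View_B,Z),\,Z\oplus W\big)\\
&\qquad\approx_\eps\big((S_B(c,W\oplus a),W\oplus a),\,a\big).
\end{align*}
The left sides are the views in the new protocol, each paired with the
new output. On the right, Alice's view can be sampled from $(b,a)$.
Bob's can be sampled from $c$ alone, because $W\oplus a$ is uniform
for every $a$. This is Definition~\ref{def:sec} with the players
exchanged.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
If a protocol implements $m$ instances of $\OT{n}{k}$ from $P_{UV}$
with error at most $\eps$ in the semi-honest model, then
\begin{align*}
H(U|V)&\ge m(n-1)k-4(n-1)(\eps mk+h(\eps)),\\
H(V|U)&\ge m\log n-4\lceil\log n\rceil(\eps m+h(\eps)),\\
I(U;V|U\wedge V)&\ge mk-4(\eps mk+h(\eps)).
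\end{align*}
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{thm:one} with $X$ uniform, $r=n-1$ and
$y_i=(i,\dots,i)$. The $F_i$ are independent uniform strings of $mk$
bits, so $H(F|F_0)=(n-1)mk$. Using \eqref{eq:Delta} with $s=mk$ and
dividing by $n-1$, we obtain~\eqref{eq:ot}. The choices $Q=U$ and
$Q=U\wedge V$ give the first and the third bound.

Now apply Theorem~\ref{thm:one}, with the players exchanged, to the
protocol of Lemma~\ref{lem:reverse}. Take Bob's input $C$ uniform,
$r=\ell$, $y_b=b$ and $Q=V$. The left side is then $H(V|U)$. Since
$F_0$ is constant and $F$ lists all digits of $C$, we have
$H(F|F_0)=m\log n$. Using \eqref{eq:Delta} with $s=m$ gives the second
bound.
\end{IEEEproof}

Each line implies the corresponding line of \cite[Theorem~4]{WW14} for
every $\eps$. For the second line, note that
$4\lceil\log n\rceil\le4\log n+4$ and
$\eps m+h(\eps)\le m(\eps+h(\eps))$.

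\begin{IEEEproof}[Proof of Corollary~\ref{cor:rate}]
We use the standard precomputation of OT~\cite{BBCS92,Bea95}. For each
call to $\OT{n'}{k'}$, give Alice uniform $k'$-bit strings
$u_0,\dots,u_{n'-1}$, and give Bob a uniform index $t$ together with
$u_t$. On choice $c$, Bob sends $e=t-c$ and Alice returns
$x_i\oplus u_{i+e}$ for all $i$, with indices modulo $n'$. This
replaces the call with perfect security in the semi-honest model.

The $m'$ calls thus become a primitive with $H(U|V)=m'(n'-1)k'$,
$H(V|U)=m'\log n'$ and $I(U;V)=m'k'$. Insert these values into
Theorem~\ref{thm:main}. As $\lceil\log n\rceil\le n-1$, each error
term there is at most $4m(n-1)k(\eps+h(\eps))$. Now divide the three
inequalities by $m(n'-1)k'$, $m\log n'$ and $mk'$, respectively. Each
of these is at least $m$.
\end{IEEEproof}

\appendix[Technical Lemma]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cont}]
Couple copies $(K,T)$ and $(K',T')$ of the two pairs so that they
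differ with probability at most $\eps$. Enlarging the event that they
differ with an independent coin if necessary, we get a bit $J$ with
$\Pr[J=1]=\eps$ such that the pairs are equal whenever $J=0$. Then
\begin{align*}
H(K|T)&\le H(J)+H(K|TJ)\\
&\le h(\eps)+\eps\log d+(1-\eps)H(K'|T',J=0).
\end{align*}
The last term, read as zero if $\eps=1$, is at most
$H(K'|T'J)\le H(K'|T')$.
\end{IEEEproof}

\end{document}
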